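# EXACT SECOND-ORDER CONE PROGRAMMING RELAXATIONS FOR MINIMAX SEPARABLE POLYNOMIAL PROBLEMS WITH CONVEX EPIGRAPHICAL SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jeyakumar and Li proved that a minimax separable quadratic program with finite value has an exact second-order cone programming (SOCP) relaxation if its epigraphical set is closed and convex. We remove both the closedness assumption and the restriction on the degree. For separable polynomial data of any degree, we show that a convex epigraphical set is automatically closed. If the optimal value is also finite, then it is attained and equals the value of an explicit SOCP. No constraint qualification is needed. Among problems with finite value, convexity of the epigraphical set is also necessary for exactness with attainment under all changes of the constant terms. The SOCP has polynomial size when the number of functions is fixed, and also for a class of possibly nonconvex problems described by univariate sign conditions.

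**Key words.** separable polynomial programs, minimax programs, hidden convexity, second-order cone programming, Wronskians

**AMS subject classifications.** 90C26, 90C47, 90C22, 90C23

## 1. Introduction.

A nonconvex optimization problem can sometimes be solved through a single convex conic program. It then matters which cone is required, since second-order cone constraints are much cheaper to handle than general semidefinite ones. We study this question for the minimax separable polynomial problem

$$(P)\qquad \inf_{x\in X}\ \max_{1\le i\le p} f_i(x)\quad\text{s.t.}\quad g_j(x)\le 0,\ j=1,\dots,q,$$

where

$$f_i(x)=\alpha_i+\sum_{l=1}^n f_{il}(x_l),\qquad g_j(x)=\beta_j+\sum_{l=1}^n g_{jl}(x_l).$$

Here $f_{il}$ and $g_{jl}$ are real polynomials of degree at most $d$, $d\ge2$, with zero constant term. The set $X=X_1\times\dots\times X_n$ is a product of closed, possibly unbounded, intervals with nonempty interior. After an orthogonal change of variables, the model of Jeyakumar and Li [9] is the case $d=2$, $X=\mathbb R^n$.

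To describe the relaxation, associate with an interval $I=[a,b]$, $[a,\infty)$, or $(-\infty,b]$ the pair of affine functions

$$(u,v)=(t-a,\,b-t),\qquad (t-a,\,1),\qquad\text{or}\qquad (1,\,b-t),$$

respectively. Let $\mathcal B_k(I)$ be the convex cone generated by $u^jv^{k-j}$, $j=0,\dots,k$. Let $\mathcal Q(I)$ consist of the polynomials

$$r(t)+\sum_{j=0}^{d-2}u^jv^{d-2-j}\,(A_jt^2+2B_jt+C_j),\qquad r\in\mathcal B_d(I),\quad \|(2B_j,A_j-C_j)\|\le A_j+C_j .$$

Each norm constraint says that the corresponding quadratic is nonnegative on $\mathbb R$.

For each $l$, choose a finite set $\Pi_l\subset\mathbb R$ of *knots* with $0\in\Pi_l$. The closures of the components of $X_l\setminus\Pi_l$ are the *cells* of $X_l$. Writing $\Delta_p$ for the unit simplex in $\mathbb R^p$, we consider

$$
\begin{aligned}
(SOCP)\quad \sup_{\mu\in\mathbb R,\ \delta\in\Delta_p,\ \lambda\in\mathbb R^q_+,\ s\in\mathbb R^n}\ &\mu\\
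\text{s.t.}\quad&\sum_i\delta_i\alpha_i+\sum_j\lambda_j\beta_j-\mu-\sum_l s_l\ge0,\\
&\sum_i\delta_if_{il}+\sum_j\lambda_jg_{jl}+s_l\in\mathcal Q(I)\quad\text{for each $l$ and each cell $I$ of $X_l$.}
\end{aligned}
$$

If $d=2$ and $X=\mathbb R^n$, the last constraints say that $n$ quadratics are nonnegative on $\mathbb R$, whatever the knots. Up to a rescaling of $s$, this is the relaxation in [9].

Following work on problems with one or two constraints [3], it was shown in [9, Theorem 2.1] that $\min(P)=\sup(SOCP)$ in that quadratic case, provided that the value is finite and the epigraphical set (see section 2) is closed and convex. Further exactness conditions for quadratic problems appear in [4, 11, 12, 18]. Some of them apply to individual instances whose epigraphical set is not convex [12], and our results do not subsume those. For higher degrees, SOCP hierarchies are developed in [5, 19], and [5] proves exactness for classes defined by special convexity or sign assumptions.

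Under the hypothesis of [9], it is routine to obtain an exact *semidefinite* relaxation in any degree, with blocks of order about $d/2$. Second-order cones are a different matter. The cone of nonnegative univariate quartics has no second-order cone representation [1, 6]. Scheiderer proved that closed convex semialgebraic sets in the plane do have one [16]. For closed convex hulls of curves in $\mathbb R^m$, however, the optimal general bound on the block size is $1+\lfloor m/2\rfloor$ [1, 17].

We show that convexity of the epigraphical set removes this obstacle and also implies closedness. Our main result, Theorem 4.1, reads as follows.

> *If the epigraphical set of (P) is convex and $\inf(P)$ is finite, then $\min(P)=\sup(SOCP)$ for explicit knots that do not depend on the constants $\alpha_i,\beta_j$.*

To our knowledge, this is new for every $d\ge3$. The main step is to split each coordinate of a generic Lagrangian into pieces that have a common minimizer and belong to finitely many fixed two-dimensional spaces.

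Section 2 establishes closedness and this splitting. Section 3 constructs knots for a two-dimensional space, using a theorem of Karp and Purbhoo [10]. Section 4 proves the main theorem and a converse, and gives examples on the role of the assumptions. Section 5 treats a class for which the hypothesis is easy to verify and the relaxation has polynomial size.

## 2. SOCP relaxations and convex epigraphical sets.

We first fix notation. The closure, convex hull, and relative interior of a set are denoted by $\operatorname{cl}$, $\operatorname{co}$, and $\operatorname{ri}$, and $e$ is a vector of ones. Put $m=p+q$ and

$$F(x)=(f_1(x),\dots,f_p(x),g_1(x),\dots,g_q(x))=c+\sum_{l=1}^n\gamma_l(x_l),$$

where $c=(\alpha,\beta)$ and $\gamma_l=(f_{1l},\dots,f_{pl},g_{1l},\dots,g_{ql})$. Multipliers are written $\nu=(\delta,\lambda)\in\mathbb R^p\times\mathbb R^q$. We often use the following fact: a nonconstant polynomial that is bounded below on a closed interval has compact sublevel sets there, and a finite nonempty set of minimizers.

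**Lemma 2.1** (SOCP relaxation).

1. *$\mathcal Q(I)$ is a closed convex cone that contains the nonnegative constants.*
2. *If $r\in\mathcal B_k(I)$, $t_0\in I$, and $\theta\in[0,1]$, then $t\mapsto r(t_0+\theta(t-t_0))$ belongs to $\mathcal B_k(I)$.*
3. *For any knots, $\inf(P)\ge\sup(SOCP)$.*

*Proof.* The affine functions that are nonnegative on $I$ are exactly the nonnegative combinations of $u$ and $v$. So $\mathcal B_k(I)$ is generated by the products of $k$ such functions. This gives $1\in\mathcal B_d(I)$ and statement 2.

The cone $\mathcal Q(I)$ is a finite sum of closed convex cones of polynomials that are nonnegative on $I$. If a sequence of such sums converges, then each summand is bounded on a compact subinterval of $I$ and therefore has a convergent subsequence. This proves statement 1.

A feasible point of (SOCP) satisfies $\nu^TF(x)\ge\mu$ on $X$. If $x$ is feasible for (P), then $\max_if_i(x)\ge\nu^TF(x)$, and statement 3 follows. ∎

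**Definition 2.1** (epigraphical set [9]). *The epigraphical set of (P) is*
$$E=F(X)+\mathbb R^m_+=\{y\in\mathbb R^m:\ F(x)\le y\text{ for some }x\in X\}.$$

Closedness results of Frank–Wolfe type are known for convex quadratic systems [13] and convex polynomial systems [2]. For $d=2$, the next lemma could be deduced from them by lifting. The proof below works in every degree.

**Lemma 2.2** (convexity implies closedness). *If $E$ is convex, then $E$ is closed.*

*Proof.* Consider sets of the form
$$M=D+\sum_{l\in J}\eta_l(Y_l),$$
where $D$ is finite and nonempty, $J$ is finite, each $Y_l$ is a closed interval, and each $\eta_l:\mathbb R\to\mathbb R^m$ is a polynomial map. Since $\mathbb R^m_+$ is a sum of rays, $E$ has this form. We prove by induction on $|J|$ that every convex set of this form is closed. The case $J=\emptyset$ is clear.

Let $y\in\operatorname{cl}M\setminus\operatorname{ri}M$. By the supporting hyperplane theorem, there is $\nu$ such that $\nu^Tz$ is not constant on $M$ and has infimum $\nu^Ty$ there. Each $\nu^T\eta_l$ is then bounded below on $Y_l$. Let $J_1$ be the set of $l$ for which it is not constant on $Y_l$. We have $J_1\neq\emptyset$, since otherwise $\nu^TM$ would be a finite convex set with more than one point.

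For $l\in J_1$, let $T_l$ be the finite set of minimizers of $\nu^T\eta_l$ on $Y_l$. Let $D_1$ be the set of minimizers of $\nu^Tz$ on $D$. Then
$$M_1:=\{z\in M:\nu^Tz=\nu^Ty\}=\Big(D_1+\sum_{l\in J_1}\eta_l(T_l)\Big)+\sum_{l\in J\setminus J_1}\eta_l(Y_l).$$
This set is convex, so it is closed by the induction hypothesis.

Take $z^k=b^k+\sum_l\eta_l(t_l^k)\to y$ with $b^k\in D$ and $t_l^k\in Y_l$. Each summand of $\nu^Tz^k$ tends to its own minimum. After passing to a subsequence, we therefore have $b^k\in D_1$ and $t^k_l\to t_l\in T_l$ for $l\in J_1$. Replacing $t_l^k$ by $t_l$ for $l\in J_1$ gives points of $M_1$ that converge to $y$. Hence $y\in M_1\subseteq M$. ∎

Next we examine the multipliers. Define
$$\Gamma=\{\nu\in\mathbb R^m_+:\ \nu^T\gamma_l\text{ is bounded below on $X_l$ for all }l\},\qquad K=\operatorname{cl}\Gamma,\qquad S=\operatorname{span}\Gamma .$$
The convex cone $\Gamma$ consists of exactly those linear functions that are bounded below on $E$. For $\nu\in\Gamma$, set
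$$h_l(\nu)=\min_{t\in X_l}\nu^T\gamma_l(t),\qquad h(\nu)=\nu^Tc+\sum_lh_l(\nu)=\min_{y\in E}\nu^Ty .$$
These functions are positively homogeneous and superadditive.

Let $J_0$ be the set of $l$ such that $\nu^T\gamma_l\not\equiv0$ for some $\nu\in S$. For $l\in J_0$, let $d_l\ge1$ be the largest degree of $\nu^T\gamma_l$ over $\nu\in S$. Let $a_l\in\mathbb R^m$ be the coefficient of $t^{d_l}$ in $\gamma_l$, multiplied by $(-1)^{d_l}$ if $X_l$ is unbounded below.

**Lemma 2.3** (the multiplier cone). *We have $\operatorname{ri}K\subseteq\Gamma$ and*
$$K=\{\nu\in S\cap\mathbb R^m_+:\ \nu^Ta_l\ge0\text{ for all $l\in J_0$ with $X_l$ unbounded}\}.$$

*Proof.* Call the right-hand side $K'$. Inspection of leading coefficients gives $\Gamma\subseteq K'$, so $K'$ spans $S$. For $l\in J_0$, the function $\nu^Ta_l$ does not vanish identically on $S$, and hence not on $\Gamma$. In particular, $d_l$ is even if $X_l=\mathbb R$. It also follows that $\nu^Ta_l>0$ on $\operatorname{ri}K'$ whenever $X_l$ is unbounded. Thus $\operatorname{ri}K'\subseteq\Gamma\subseteq K'$, which proves both assertions. ∎

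Call $\nu$ *regular* if $\nu\in\operatorname{ri}K$ and $\nu^Ta_l\ne0$ for all $l\in J_0$. The regular multipliers form a nonempty open subset of $S$. The *chamber* of a regular $\nu$ is the polyhedral cone
$$C(\nu)=\{\omega\in K:\ (\nu^Ta_l)(\omega^Ta_l)\ge0,\ l\in J_0\}.$$
It spans $S$, its relative interior contains $\nu$, and all its relative interior points are regular.

Let $\mathcal L$ be the family of planes spanned by two-dimensional faces of chambers. If $\dim S\le2$, we take $\mathcal L=\{S\}$. When $\dim S\geq 3$, each of these planes is the intersection of $S$ with $\dim S-2$ of the hyperplanes $\omega_i=0$ and $\omega^Ta_l=0$. Therefore
$$N:=|\mathcal L|\le\max\{1,(m+n)^{m-2}\}.\tag{2.1}$$

**Lemma 2.4** (differentiability). *Let $E$ be convex, let $\nu$ be regular, and let $t_0$ minimize $\nu^T\gamma_l$ on $X_l$. Then $h_l$, as a function on $S$, is differentiable at $\nu$ with gradient $\pi\gamma_l(t_0)$, where $\pi$ is the orthogonal projection onto $S$.*

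*Proof.* Let $T_k$ be the set of minimizers of $\nu^T\gamma_k$ on $X_k$. The set
$$E_\nu=\{y\in E:\nu^Ty=h(\nu)\}=c+\sum_k\gamma_k(T_k)+\{r\ge0:\nu^Tr=0\}$$
is convex. If $k\in J_0$, then $T_k$ is finite. If $k\notin J_0$, then $\pi\gamma_k\equiv0$. If $r\ge0$ and $\nu^Tr=0$, then $\omega\mapsto\omega^Tr$ is nonnegative on $K$ and vanishes at a relative interior point, so $\pi r=0$. Hence $\pi E_\nu$ is finite and convex, that is, a single point. It follows that $\pi\gamma_l(T_l)=\{\pi\gamma_l(t_0)\}$.

The assertion is trivial for $l\notin J_0$, so let $l\in J_0$. Let $\omega\to\nu$ in $S$, and let $t_\omega$ minimize $\omega^T\gamma_l$ on $X_l$. The points $t_\omega$ stay bounded, because either $X_l$ is bounded or $\omega^Ta_l\to\nu^Ta_l>0$. Their cluster points lie in $T_l$, so $\pi\gamma_l(t_\omega)\to\pi\gamma_l(t_0)$. The conclusion now follows from
$$(\omega-\nu)^T\pi\gamma_l(t_\omega)\le h_l(\omega)-h_l(\nu)\le(\omega-\nu)^T\pi\gamma_l(t_0).\qquad∎$$

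The next lemma is the key to the main theorem. Its first step adapts a classical argument for the homogeneous Monge–Ampère equation (see [14]).

**Lemma 2.5** (splitting of multipliers). *Let $E$ be convex, let $\nu$ be regular, fix $l$, and let $t_0$ minimize $\nu^T\gamma_l$ on $X_l$. Then $\nu=\sum_{L\in\mathcal L}\nu_L$, where $\nu_L\in L$ and $t_0$ minimizes each $\nu_L^T\gamma_l$ on $X_l$.*

*Proof.* We may assume that $\dim S\ge3$. Then $\nu\ne0$, and we scale $\nu$ so that $e^T\nu=1$. Consider the polytope $B=\{\omega\in C(\nu):e^T\omega=1\}$. For $\theta\in(0,1)$, the polytope $B_\theta=(1-\theta)\nu+\theta B$ consists of regular multipliers. On it, the function
$$\rho(\omega)=\omega^T\gamma_l(t_0)-h_l(\omega)$$
is nonnegative, convex, and continuous. So $Z=\{\omega\in B_\theta:\rho(\omega)=0\}$ is a compact convex set, and it contains $\nu$.

*Step 1: Every extreme point of $Z$ lies on an edge of $B_\theta$.* Suppose that an extreme point $\bar\omega$ does not. It is then a relative interior point of a face of dimension at least two. Hence there is an $m\times2$ matrix $H$ of rank two, with columns in $S$, such that $\bar\omega+H\xi\in B_\theta$ whenever $\|\xi\|\le1$. Put $\tilde\rho(\xi)=\rho(\bar\omega+H\xi)$.

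As $\bar\omega$ is extreme in $Z$, the origin is not in the convex hull of the compact set $Z_0=\{\xi:\|\xi\|=1,\ \tilde\rho(\xi)=0\}$. Choose $w_0\in\mathbb R^2$ with $w_0^T\xi<0$ on $Z_0$. On the compact part of the unit circle where $w_0^T\xi\ge0$, the function $\tilde\rho$ is bounded away from zero. Thus the open set
$$\Omega=\{w\in\mathbb R^2:\ \tilde\rho(\xi)>w^T\xi\text{ whenever }\|\xi\|=1\}$$
contains $\varepsilon w_0$ for small $\varepsilon>0$.

For $w\in\Omega$, the function $\tilde\rho(\xi)-w^T\xi$ vanishes at the origin and is positive on the unit circle. It therefore has a minimizer in the open unit disc. Applying Lemma 2.4 at that point gives
$$w=H^T(\gamma_l(t_0)-\gamma_l(t))\quad\text{for some }t\in X_l.$$
So a polynomial curve covers the nonempty open set $\Omega\subseteq\mathbb R^2$. This is impossible, because such a curve has measure zero.

*Step 2: Passing to the edges of $B$.* Write $\nu$ as a convex combination of extreme points of $Z$, and group together those lying on the same edge. This gives
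$$\nu=\sum_G\tau_G\big((1-\theta)\nu+\theta\omega_G\big),$$
where $G$ runs over the edges of $B$, $\omega_G\in G$, $\tau_G\ge0$, $\sum_G\tau_G=1$, and
$$\tau_G\big((1-\theta)\nu+\theta\omega_G\big)^T(\gamma_l(t)-\gamma_l(t_0))\ge0\quad\text{for all }t\in X_l .$$
Let $\theta\uparrow1$ along a sequence for which all $\tau_G$ and $\omega_G$ converge. In the limit, $\nu=\sum_G\tau_G\omega_G$, and $t_0$ minimizes each $\tau_G\omega_G^T\gamma_l$. Since $\operatorname{span}G\in\mathcal L$, the proof is complete. ∎

## 3. Knots for two-dimensional spaces of polynomials.

In this section we find knots that certify every nonnegative polynomial whose derivative lies in a given two-dimensional space. Subdividing a plane curve and factoring out the double zero of a tangent is in the spirit of [16]. The cone $\mathcal Q(I)$ is a variant of the tridiagonal Bernstein certificates of Harris and Parrilo [8].

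Let $V$ be a two-dimensional space of real polynomials of degree at most $d-1$, with basis $\varphi,\psi$. Its Wronskian $W=\varphi\psi'-\varphi'\psi$ is nonzero, has degree at most $2d-4$, and is determined by $V$ up to a constant factor. Let $\zeta_1,\dots,\zeta_k$ be the zeros of $W$ in the open upper half-plane, listed with multiplicity. If $k\ge1$, the function
$$\Theta(t)=\sum_{j=1}^k\arg(\zeta_j-t),\qquad \arg(\zeta_j-t)\in(0,\pi),$$
increases strictly from $0$ to $k\pi$ as $t$ runs over $\mathbb R$.

**Definition 3.1** (Wronskian knots). *The set $\Pi(V)$ consists of the real zeros of $W$ and, if $k\ge1$, the $2k-1$ points at which $\Theta$ is a multiple of $\pi/2$. If $\dim V<2$, we first enlarge $V$ to dimension two by adjoining elements of $\{1,t\}$.*

Clearly,
$$|\Pi(V)|\le\deg W\le2d-4.\tag{3.1}$$

We use the following two-dimensional case of a theorem of Karp and Purbhoo.

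**Theorem 3.1** ([10, Theorem 1.3(v)]). *Let $\sum_i\varphi_iw^i/i!$ and $\sum_i\psi_iw^i/i!$ be linearly independent polynomials whose Wronskian is a multiple of $(w+z_1)\cdots(w+z_r)$, with $z_1,\dots,z_r\in\mathbb C$. Then there are a unitary representation of the symmetric group $\mathfrak S_r$, a unit vector $\xi$ in it, and a constant $\kappa\ne0$ with the following property. For all $0\le i<j$, $\xi$ is an eigenvector of*
$$\sum_{\substack{J\subseteq\{1,\dots,r\}\\|J|=i+j-1}}\Big(\prod_{a\notin J}z_a\Big)\sum_{\sigma\in\mathfrak S_J}\chi^{(j-1,i)}(\sigma)\,\sigma$$
*with eigenvalue $\kappa(\varphi_i\psi_j-\varphi_j\psi_i)$. Here $\chi^{(j-1,i)}$ is the irreducible character associated with the partition $(j-1,i)$.*

For real $z_a$, the next lemma is contained in [10, section 1.3.4]. We need it for complex zeros. The second half of the proof is a case of the sign variation theorem of Gantmacher and Krein [7].

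**Lemma 3.1** (one sign change). *Let $\hat V$ be a two-dimensional space of real polynomials whose Wronskian is a multiple of $\prod_{a=1}^r(w+z_a)$. Suppose that each real $z_a$ is nonnegative and that $\sum_{\operatorname{Im}z_a>0}\arg z_a\le\pi/2$. Then the coefficient sequence of each member of $\hat V$ changes sign at most once.*

*Proof.* Apply Theorem 3.1 to a real basis, and put $D_{ij}=\varphi_i\psi_j-\varphi_j\psi_i$. Each inner sum in that theorem is a positive multiple of the orthogonal projection onto an isotypic component. Taking the inner product with $\xi$ therefore gives
$$\kappa D_{ij}=\sum_J\tau_{ijJ}\prod_{a\notin J}z_a,\qquad\tau_{ijJ}\ge0 .$$
If $i<j$ are the two degrees that occur in $\hat V$, then $i+j-1=r$, $D_{ij}\ne0$, and the right-hand side is real. So $\kappa$ is real. The nonreal $z_a$ come in conjugate pairs, so each product above is zero or has its argument in $[-\pi/2,\pi/2]$. Taking real parts, we get $\kappa D_{ij}\ge0$ for all $i<j$.

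Suppose that some member of $\hat V$ has two sign changes. After changing its sign if necessary, take it as the first basis element, so that $\varphi_i>0>\varphi_j$ and $\varphi_k>0$ for some $i<j<k$. Choose the second basis element so that all the minors are nonnegative. The identity
$$\varphi_iD_{jk}-\varphi_jD_{ik}+\varphi_kD_{ij}=0$$
shows that these three minors vanish. Subtracting a multiple of the first basis element from the second, we may assume that $\psi_i=\psi_j=\psi_k=0$.

Choose $a$ with $\psi_a\ne0$. If $a<j$, then $D_{aj}D_{ak}=\varphi_j\varphi_k\psi_a^2<0$. If $a>j$, then $D_{ia}D_{ja}=\varphi_i\varphi_j\psi_a^2<0$. Both are impossible. ∎

**Lemma 3.2** (certificates between knots). *Let $V$ be a space of dimension at most two of real polynomials of degree at most $d-1$. Let $I\ne\mathbb R$ be a closed interval whose interior is nonempty and disjoint from $\Pi(V)$. If $\phi$ is a polynomial with $\phi'\in V$ and $\phi\ge0$ on $I$, then $\phi\in\mathcal Q(I)$.*

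*Proof.* We may assume that $\dim V=2$.

*Step 1: Counting sign changes.* Write each $\varphi\in V$ as $\varphi=v^{d-1}\hat\varphi(u/v)$. The polynomials $\hat\varphi$ form a two-dimensional space whose Wronskian $\hat W$ satisfies
$$W=(u'v-uv')\,v^{2d-4}\,\hat W(u/v),$$
where $u'v-uv'$ is a positive constant. The real Möbius map $u/v$ sends the interior of $I$ onto $(0,\infty)$. Hence $\hat W$ has no positive zero, and its nonreal zeros correspond, with multiplicity, to those of $W$.

Let $\zeta$ be a zero of $W$ with $\operatorname{Im}\zeta>0$. According to the type of $I$, the number $z=-u(\zeta)/v(\zeta)$ equals
$$\frac{\zeta-a}{\zeta-b},\qquad a-\zeta,\qquad\text{or}\qquad\frac1{\zeta-b}.$$
In each case, $|\arg z|$ is the increase of $\arg(\zeta-t)$ as $t$ runs over $I$. By Definition 3.1, these increases add up to at most $\pi/2$. Lemma 3.1 now shows that the coefficients $\epsilon_j$ in
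$$\phi'=\sum_{j=0}^{d-1}\epsilon_ju^jv^{d-1-j}$$
change sign at most once.

*Step 2: No sign change.* If $\phi$ is constant, there is nothing to prove. Otherwise $\phi$ is strictly monotone on $I$. Being bounded below, it attains its minimum at a finite endpoint $t_0$, and
$$\phi(t)=\phi(t_0)+(t-t_0)\int_0^1\phi'(t_0+\theta(t-t_0))\,d\theta .$$
By Lemma 2.1, the two factors lie, up to a common sign, in $\mathcal B_1(I)$ and $\mathcal B_{d-1}(I)$. Thus $\phi\in\mathcal B_d(I)$.

*Step 3: A change from negative to positive.* The polynomial $\sum_j\epsilon_jw^j$ has a zero $w_0>0$. Its quotient by $w-w_0$ has coefficients
$$\sum_{i>j}\epsilon_iw_0^{i-j-1}=-\sum_{i\le j}\epsilon_iw_0^{i-j-1},\qquad j=0,\dots,d-2.$$
For each $j$, one of these two expressions is a sum of nonnegative terms. Also, $u-w_0v$ is a positive multiple of $t-t_0$ for some interior point $t_0$ of $I$. So $\phi'=(t-t_0)r$ with $r\in\mathcal B_{d-2}(I)$, and
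$$\phi(t)=\phi(t_0)+(t-t_0)^2\int_0^1\theta\,r(t_0+\theta(t-t_0))\,d\theta .$$
The integral belongs to $\mathcal B_{d-2}(I)$ by Lemma 2.1. Hence $\phi\in\mathcal Q(I)$.

*Step 4: A change from positive to negative.* The factorization in Step 3, applied to $-\phi'$, shows that $\phi$ first increases and then decreases on $I$. Since $\phi$ is bounded below, $I=[a,b]$ is bounded. Write
$$\phi=(b-a)^{-d}\sum_{j=0}^d b_j\binom dju^jv^{d-j}.$$
Differentiation shows that $b_{j+1}-b_j$ is a positive multiple of $\epsilon_j$. Therefore $b_j\ge\min\{b_0,b_d\}=\min\{\phi(a),\phi(b)\}\ge0$, and $\phi\in\mathcal B_d(I)$. ∎

## 4. Exact SOCP relaxations in arbitrary degree.

We call the knots *admissible* if
$$\nu^T\gamma_l-h_l(\nu)\in\mathcal Q(I)\quad\text{for all $\nu\in\Gamma$, all $l$, and all cells $I$ of $X_l$.}\tag{4.1}$$
Our choice of knots is
$$\Pi_l=\{0\}\cup\bigcup_{L\in\mathcal L}\Pi\big(\{\nu^T\gamma_l':\nu\in L\}\big).\tag{4.2}$$
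Neither (4.1) nor (4.2) involves the constants $\alpha_i,\beta_j$.

**Theorem 4.1** (exact SOCP relaxation). *Suppose that the epigraphical set $E$ of (P) is convex. Then $E$ is closed and the knots (4.2) are admissible. With these knots, (SOCP) has at most*
$$n(d-1)\big(2+(2d-4)N\big)$$
*second-order cone constraints, each of dimension three, where $N$ is as in (2.1). If, in addition, $\inf(P)$ is finite, then*
$$\min(P)=\sup(SOCP)$$
*for these knots and for any other admissible knots.*

*Proof.* Closedness is Lemma 2.2. By (3.1), each $X_l$ has at most $2+(2d-4)N$ cells, and each cell contributes $d-1$ cones.

*Step 1: Admissibility of the knots.* Fix $l$ and a cell $I$ of $X_l$. Let $\nu$ be regular, and let $t_0$ minimize $\nu^T\gamma_l$ on $X_l$. By Lemma 2.5,
$$\nu^T\gamma_l-h_l(\nu)=\sum_{L\in\mathcal L}\nu_L^T(\gamma_l-\gamma_l(t_0)),$$
and every summand is nonnegative on $X_l$. By Lemma 3.2 and (4.2), every summand lies in $\mathcal Q(I)$. So (4.1) holds for regular $\nu$.

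Now let $\nu\in\Gamma$ be arbitrary, and fix a regular $\nu^0$. Then $\nu+\varepsilon\nu^0$ is regular for all small $\varepsilon>0$. Since $h_l(\nu+\varepsilon\nu^0)\ge h_l(\nu)+\varepsilon h_l(\nu^0)$, we obtain
$$(\nu+\varepsilon\nu^0)^T\gamma_l-h_l(\nu)-\varepsilon h_l(\nu^0)\in\mathcal Q(I).$$
As $\mathcal Q(I)$ is closed, letting $\varepsilon\downarrow0$ gives (4.1).

*Step 2: Attainment in (P).* Let $\mu^*=\inf(P)$ be finite. We have $((\mu^*+\varepsilon)e,0)\in E$ for every $\varepsilon>0$. Closedness gives $(\mu^*e,0)\in E$, so (P) has a minimizer.

*Step 3: Equality of the values.* Let $\mu<\mu^*$. Then $(\mu e,0)$ lies outside the closed convex set $E$. Strong separation yields $\nu=(\delta,\lambda)\in\Gamma$ with $h(\nu)>\mu\,e^T\delta$. Step 2 gives $h(\nu)\le\mu^*e^T\delta$, so $\delta\ne0$, and we may scale $\nu$ so that $\delta\in\Delta_p$.

For admissible knots, the point $(\mu,\delta,\lambda,s)$ with $s_l=-h_l(\nu)$ is then feasible for (SOCP). Hence $\sup(SOCP)\ge\mu^*$, and Lemma 2.1 gives equality. ∎

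*Remark 4.1.* Theorem 3.1 is needed only for the explicit form and size of the relaxation. For $L\in\mathcal L$, the polynomials in $\mathbb R+\{\nu^T\gamma_l:\nu\in L\}$ that are nonnegative on $X_l$ form a second-order cone representable set, by [16, Theorem 0.1 and Corollary 1.9]. Using the sum of these cones in place of $\mathcal Q(I)$, the same proof shows that some exact SOCP relaxation exists.

The supremum in Theorem 4.1 need not be attained [9, Example 2.1]. As in [9, Proposition 2.1], strict feasibility restores attainment.

**Proposition 4.1** (attainment in the relaxation). *Suppose that $E$ is convex, $\inf(P)$ is finite, and some $x^0\in X$ satisfies $g_j(x^0)<0$ for all $j$. Then $\min(P)=\max(SOCP)$ for any admissible knots.*

*Proof.* Let $\mu^*=\min(P)$. The set $E$ is disjoint from the open convex set $\{y:y<(\mu^*e,0)\}$. Separation gives a nonzero $\nu=(\delta,\lambda)\in\Gamma$ with $h(\nu)\ge\mu^*e^T\delta$. If $\delta=0$, then $0\le h(\nu)\le\sum_j\lambda_jg_j(x^0)<0$, a contradiction. So we may take $\delta\in\Delta_p$, and then $s_l=-h_l(\nu)$ gives a feasible point with value $\mu^*$. ∎

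We next show that convexity cannot be weakened if the conclusion is to hold for all constant terms. For $y\in\mathbb R^m$, let $(P_y)$ and $(SOCP_y)$ be obtained by replacing $c$ with $c-y$. An infeasible $(P_y)$ has value $+\infty$.

**Theorem 4.2** (necessity of convexity). *Suppose that $\inf(P)$ is finite, and use the knots (4.2). The following statements are equivalent.*

1. *$E$ is convex.*
2. *For every $y\in\mathbb R^m$, $\inf(P_y)=\sup(SOCP_y)$, and $(P_y)$ has a minimizer whenever it is feasible.*

*Proof.* Assume statement 1. The proof of Theorem 4.1 provides $\nu^0=(\delta^0,\lambda^0)\in\Gamma$ with $\delta^0\in\Delta_p$. Thus $\inf(P_y)\ge h(\nu^0)-y^T\nu^0>-\infty$. If $(P_y)$ is feasible, then Theorem 4.1 applies to it, because its epigraphical set is $E-y$.

If $(P_y)$ is infeasible, then $y+(\mu e,0)\notin E$ for every $\mu$. Strong separation gives $\nu\in\Gamma$ with $h(\nu)-\nu^Ty>\mu\,e^T\delta$. By superadditivity, this inequality persists when a small positive multiple of $\nu^0$ is added to $\nu$. We may therefore take $\delta\in\Delta_p$. Admissibility now gives $\sup(SOCP_y)\ge\mu$, so $\sup(SOCP_y)=+\infty$.

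Conversely, assume statement 2 and let $y\in\operatorname{co}E$. A feasible point of $(SOCP_y)$ satisfies $\nu^T(z-y)\ge\mu$ for all $z\in E$, and hence for $z=y$. So $\inf(P_y)=\sup(SOCP_y)\le0$. A minimizer $x$ of $(P_y)$ then satisfies $F(x)\le y$, that is, $y\in E$. ∎

*Remark 4.2.* Example 2.3 of [9] exhibits a gap for a nonclosed epigraphical set. This agrees with Theorem 4.1, because that set is not convex. It contains $(-1,-1,1)$ and $(-1,1,-1)$, but not their midpoint.

*Example 4.1* (failure without separability). Minimize $x_1x_2$ subject to $x_1^2\le0$. The epigraphical set
$$\{(y,z):z>0\}\cup\{(y,0):y\ge0\}$$
is convex but not closed. The optimal value is $0$, while $x_1x_2+\lambda x_1^2$ is unbounded below for every $\lambda$.

*Example 4.2* (failure when only the closure is convex). Minimize $x_1^2-x_2^2$ over $\mathbb R^2$ subject to $x_1-x_2\le0$ and $x_2-x_1\le0$. The objective takes every real value on each line $x_1-x_2=w$ with $w\ne0$. So $\operatorname{cl}E=\{(y,z_1,z_2):z_1+z_2\ge0\}$ is convex. However, $\min(P)=0$ and (SOCP) is infeasible.

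*Example 4.3* (failure of second-order cone representability without convexity). By (4.1), convexity of $E$ implies that the cone of Lagrangian bounds
$$\{(\nu,\mu):\ \nu\ge0,\ \nu^TF(x)\ge\mu\text{ for all }x\in X\}$$
has a second-order cone representation. For $d=2$, this holds without convexity. For $d=4$, it does not. Take $X=\mathbb R$ and
$$F(t)=(t^4,t^3,-t^3,t^2,-t^2,t,-t).$$
The map $(\nu,\mu)\mapsto\nu^TF-\mu$ sends this cone onto the cone of nonnegative polynomials of degree at most four, which has no such representation [1].

## 5. Minimax problems with quasiconvex components.

We now give univariate conditions that imply convexity of $E$ and lead to a relaxation of polynomial size. Write $\gamma_{il}$ for the $i$th component of $\gamma_l$.

**Theorem 5.1** (a pairwise condition). *Let $m\ge2$. Suppose that, for each $l$,*

1. *every $\gamma_{il}$ is quasiconvex on $X_l$;*
2. *for all $i,j$, we have $\gamma_{il}'\gamma_{jl}''-\gamma_{il}''\gamma_{jl}'\ge0$ at each point of $X_l$ where $\gamma_{il}'>0>\gamma_{jl}'$.*

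*Then $E$ is convex, and the knots*
$$\Pi_l=\{0\}\cup\bigcup_{i<j}\Pi\big(\operatorname{span}\{\gamma_{il}',\gamma_{jl}'\}\big)$$
*are admissible. With these knots, (SOCP) has $O(nm^2d^2)$ three-dimensional cones, and $\min(P)=\sup(SOCP)$ whenever $\inf(P)$ is finite.*

*Proof. Step 1: Convexity for pairs.* Fix $l$ and two components $\varphi,\psi$ of $\gamma_l$. We show that $M=(\varphi,\psi)(X_l)+\mathbb R^2_+$ is convex.

Take $t_1<t_2$ in $X_l$, and let $a$ and $b$ minimize $\varphi$ and $\psi$, respectively, on $[t_1,t_2]$. By symmetry, assume that $a\le b$. By quasiconvexity, both functions are nonincreasing on $[t_1,a]$ and nondecreasing on $[b,t_2]$. So it suffices to show that $M$ contains the segment joining $(\varphi,\psi)(a)$ and $(\varphi,\psi)(b)$.

This is clear if $a=b$ or if one of the functions is constant. Otherwise, $\varphi'>0>\psi'$ on $(a,b)$ outside a finite set. Off that set, the rational function $\psi'/\varphi'$ is negative and, by condition 2, has a nonnegative derivative. It therefore has a finite left limit at every point of $(a,b)$. So it has no pole there and is nondecreasing. Hence $\psi\circ\varphi^{-1}$ is convex on $[\varphi(a),\varphi(b)]$, which proves the claim.

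*Step 2: Convexity of $E$.* Put $E_l=\gamma_l(X_l)+\mathbb R^m_+$ and
$$E_l^{ij}=\{y\in\mathbb R^m:\ \gamma_{il}(t)\le y_i\text{ and }\gamma_{jl}(t)\le y_j\text{ for some }t\in X_l\}.$$
The sets $\{t\in X_l:\gamma_{il}(t)\le y_i\}$ are intervals, so Helly's theorem gives $E_l=\bigcap_{i<j}E_l^{ij}$. By Step 1, each $E_l$ is convex, and hence so is $E=c+\sum_lE_l$.

*Step 3: Admissibility.* Let $\nu\in\Gamma$, and let $t_0$ minimize $\nu^T\gamma_l$ on $X_l$. Then $-\nu$ is normal to $E_l$ at $\gamma_l(t_0)$. The convex sets $E_l^{ij}$ have a common interior point, so their normal cones add [15, Corollary 23.8.1]. Thus $\nu=\sum_{i<j}\nu^{ij}$, where $\nu^{ij}$ is supported on $\{i,j\}$ and $t_0$ minimizes $(\nu^{ij})^T\gamma_l$ on $X_l$. Applying Lemma 3.2 to each $(\nu^{ij})^T(\gamma_l-\gamma_l(t_0))$ gives (4.1).

Finally, $|\Pi_l|\le1+(d-2)m(m-1)$ by (3.1). The remaining assertions follow from this bound and Theorem 4.1. ∎

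Both conditions hold whenever all the $f_{il}$ and $g_{jl}$ are convex. They also allow nonconvex data.

*Example 5.1* (a nonconvex family). Let $\varphi(t)=6t^4-16t^3+15t^2$. Then
$$\varphi'=6t(4t^2-8t+5),\qquad\varphi''=6(2t-1)(6t-5).$$
So $\varphi$ is quasiconvex, and $\varphi''<0$ exactly on $(1/2,5/6)$. On that interval, $-\varphi''\le2$ and $\varphi'\ge50/9$, which gives $-\varphi''/\varphi'\le9/25$.

Let $\psi=(t-a)^{2k}-a^{2k}$ with $a\le3$ and $k\ge1$. At each point of $(1/2,5/6)$ where $\psi'<0$, we have
$$\frac{\psi''}{|\psi'|}=\frac{2k-1}{a-t}\ge\frac25>\frac9{25}.$$
Thus the pair $\varphi,\psi$ satisfies condition 2. Consequently, Theorem 5.1 applies whenever $m\geq2$ and each $f_{il}$ and $g_{jl}$ is a nonnegative multiple of $\varphi$ or of some such $\psi$, with $a$ and $k$ allowed to vary.

For instance, the Wronskian of $\varphi'$ and $4(t-2)^3$ is $48(t-2)^2(8t^2-11t+5)$. This pair contributes the knots $11/16$ and $2$.

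## 6. Conclusion.

For minimax separable polynomial programs with finite value, we have shown that convexity of the epigraphical set alone gives attainment and an exact SOCP relaxation in every degree. The relaxation reduces to that of [9] in the quadratic case, and one set of knots serves for all constant terms.

Two limitations remain. The bound (2.1) grows exponentially with the number of functions, and we do not know whether every problem with a convex epigraphical set has such a relaxation of polynomial size. Also, the knots can be irrational for rational data, and we have not studied the effect of rounding them.
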